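# Convex tracking problems for the Burgers equation: characterization, global SQP convergence and an inviscid solution formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic tracking problems are studied for the one-dimensional Burgers equation with homogeneous Dirichlet conditions and distributed, pointwise constrained controls. The tracking term is proved to be a convex function of the forcing if and only if there is no terminal observation and the weight is a supersolution of the backward Fokker–Planck equation whose drift is the target. This covers the standard stabilization problem for all viscosities, horizons and initial states, and it covers every bounded target with a suitable weight. For these problems an SQP method with a fixed step bound converges from every admissible control, eventually quadratically. For the inviscid equation with bounded data, no terminal observation and a weight transported by the target, the optimal control is unique and is given by a formula of Lax–Oleinik type. The formula admits shocks and active constraints. If the transported weight has bounded variation, the viscous optimal controls converge at the rate $\nu^{1/3}$, and this exponent is sharp.

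*Key words and phrases.* Burgers' equation, hidden convexity, SQP methods, control constraints, entropy solutions, vanishing viscosity.

## 1. Introduction

Optimal control of the Burgers equation is a standard model for non-convex problems in flow control, and the theory of its solution is mostly local. Tröltzsch and Volkwein [21] proved local quadratic convergence of an SQP method under a second-order condition at the unknown solution. They verified that condition when the optimal residual is small, or when the derivative of the optimal adjoint state obeys a one-sided bound [21, Proposition 2.14]. Casas and Mateos [8] obtained local convergence of SQP under no-gap conditions and strict complementarity. In recent work on the turnpike property, Trélat, Zeng and Zhang [20] proved strict convexity near the origin, and uniqueness of the optimal control when both the initial state and the target are small.

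We ask when a one-sided bound of the kind used in [21] holds at every control, so that the problem is convex. Our results are the following.

- Convexity of the tracking term is equivalent to the absence of terminal observation together with one linear inequality between weight and target (Theorem 3.1). The cost $\frac12\int(y^2+\beta u^2)$ passes this test. If the test fails, some forcing and some $\beta$ give the unconstrained problem two global solutions.
- In the convex case, an SQP method with a fixed step bound reaches accuracy $\varepsilon$ in $O(\nu^{-1}+\log\log\varepsilon^{-1})$ steps from any admissible control (Theorem 4.1).
- For $\nu=0$, bounded data, no terminal observation and a weight transported by the target, the constrained problem splits into independent minimization problems for single curves (Theorem 5.3). For stabilization with control everywhere and inactive bounds, this gives the optimal feedback in closed form (Proposition 7.1).
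- If the transported weight has bounded variation, the viscous optimal controls converge at the sharp rate $\nu^{1/3}$ (Theorem 6.2 and Proposition 7.2).

A constant weight passes the test only with the target zero. For other targets, Proposition 3.4 gives an explicit uniqueness condition that involves neither the initial state nor the forcing.

Our starting point is the classical fact that solutions of convex Hamilton–Jacobi equations depend concavely on their data. It underlies the variational theory of mean field games [18]. The closest idea known to us is due to Brenier [7], who recovers solutions of initial value problems from the concave dual of the minimization of $\int y^2$; no control is present there. Arguments deriving non-uniqueness from non-convexity appear in [12]. The multiplicative Hessian estimates of section 4 follow a technique from [3, 16].

For inviscid control problems with shocks, sensitivity analysis and descent methods were developed in [22, 9]. For control by the initial state with terminal observation, a reduction to a projection onto monotone functions was found in [1]. Our splitting is inspired by the level set decomposition of total variation problems [11] and uses the ordering argument of [19]. We are not aware of an earlier solution formula for distributed control with shocks. Vanishing viscosity rates for Hamilton–Jacobi equations with smoother coefficients are given in [10]. Our sharpness proof uses adjoint and entropy identities of the type found in [13, 10].

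Section 2 introduces the problem. Convexity is characterized in section 3, and the SQP method is treated in section 4. Sections 5 and 6 deal with the inviscid problem and the inviscid limit. Two examples are worked out in section 7. Standard arguments are collected in the appendices.

## 2. Optimal control problem and primitive of the state

Let $\Omega=(0,1)$, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. We write $\|\cdot\|_p$ for the norm of $L^p(Q)$ or $L^p(\Omega)$, and $W(0,T)=L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1})$. For $\nu>0$, $g\in L^2(Q)$ and $y_0\in L^2(\Omega)$, the equation

$$y_t-\nu y_{xx}+yy_x=g\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0 \tag{2.1}$$

has a unique weak solution $y\in W(0,T)$; see [21, Theorem 2.2]. The tracking term is

$$\Phi(g,y_0)=\frac12\int_Q\alpha\,(y-z)^2+\frac12\int_\Omega\alpha_\Omega\,(y(T)-z_\Omega)^2 .$$

The weights $\alpha,\alpha_\Omega$ are bounded and non-negative, and the targets $z,z_\Omega$ are square integrable. We consider

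$$\text{(P)}\qquad \min_{u\in U_{\mathsf{ad}}}J(u)=\Phi(f+bu,y_0)+\frac12\int_Q\beta_Qu^2,\qquad U_{\mathsf{ad}}=\{u\in L^2(Q):u_a\le u\le u_b\}.$$

Here $f\in L^2(Q)$ and $b,\beta_Q,u_a,u_b\in L^\infty(Q)$, with $b\not\equiv0$, $u_a\le u_b$ and $\beta_Q\ge\beta$ for a constant $\beta>0$. In sections 3 and 4 we also allow $U_{\mathsf{ad}}=L^2(Q)$. The functional $\Phi(\cdot,y_0)$ is weakly sequentially lower semicontinuous, and (P) has a global solution; see the proof of [21, Theorem 2.5].

We shall work with primitives of states. They belong to

$$X=\{\psi\in H^1(0,T;L^2)\cap L^2(0,T;H^2):\ \psi_x=0\text{ on }\Sigma\}.$$

This space is embedded in $C([0,T];H^1)\subset C(\overline Q)$. The map $\psi\mapsto\psi_x$ is continuous from $X$ to $W(0,T)\subset L^\infty(0,T;L^2)\cap L^2(0,T;L^\infty)$. We set

$$X_0=\{\psi\in X:\psi(0)=0\},\qquad L_y\psi=\psi_t-\nu\psi_{xx}+y\psi_x .$$

The next two results are standard and are proved in Appendix A.

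**Lemma 2.1.** *Let $y\in L^2(0,T;L^\infty)$.*

a) *The map $\psi\mapsto(L_y\psi,\psi(0))$ is an isomorphism from $X$ onto $L^2(Q)\times H^1(\Omega)$. Its inverse is bounded uniformly for $y$ in bounded sets.*

b) *If $\psi\in X_0$ and $L_y\psi\ge0$, then $\psi\ge0$.*

c) *If $\psi\in X_0$ and $R=L_y\psi\in L^2(0,T;H^1)$, then $\|\psi_x(t)\|_1\le\int_0^t\|R_x(s)\|_1\,ds$.*

Put $G(t,x)=\int_0^xg(t,\xi)\,d\xi$ and $h_0(x)=\int_0^xy_0(\xi)\,d\xi$, and extend both to even, 2-periodic functions of $x$. For a continuous path $\gamma:[0,t]\to\mathbb R$ let

$$S_t(\gamma;g,y_0)=h_0(\gamma(0))+\int_0^tG(s,\gamma(s))\,ds .$$

This expression is linear in $(g,y_0)$. As $\gamma$ varies, it stays in an interval of length $\|g\|_1+\|y_0\|_1$.

**Proposition 2.2.** *There is a unique $h\in X$ with*

$$h_t-\nu h_{xx}+\tfrac12h_x^2=G,\qquad h(0)=h_0. \tag{2.2}$$

*It is a $C^\infty$ function of $(g,y_0)$, and $y=h_x$ solves (2.1). Moreover,*

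$$h(t,x)=-2\nu\log\mathbb E\exp\Big(-\frac{S_t(\gamma;g,y_0)}{2\nu}\Big),\qquad\gamma(s)=x+\sqrt{2\nu}\,B_{t-s}, \tag{2.3}$$

*where $B$ is a standard Brownian motion.*

Fix a direction $(v,w_0)\in L^2(Q)\times L^2(\Omega)$ with primitives $(V,k_0)$. Let $k$ and $-\psi$ be the first and second derivatives of $h$ in this direction. Differentiating (2.2) gives

$$L_yk=V,\quad k(0)=k_0,\qquad L_y\psi=k_x^2,\quad\psi(0)=0. \tag{2.4}$$

The following bounds do not depend on the size of the state.

**Lemma 2.3.** *We have $0\le\psi\le(\|v\|_1+\|w_0\|_1)^2/(8\nu)$. If $\tilde\psi$ belongs to the same direction and to the base point $(\tilde g,y_0)$, then*

$$e^{-r}\psi\le\tilde\psi\le e^r\psi\qquad\text{with } r=\|\tilde g-g\|_1/(2\nu).$$

*Proof.* Differentiate (2.3) twice. This shows that $2\nu\psi(t,x)$ is the variance of $S_t(\gamma;v,w_0)$ under the probability measure with density proportional to $\exp(-S_t(\gamma;g,y_0)/(2\nu))$. A random variable with values in an interval of length $\rho$ has variance at most $\rho^2/4$, which gives the first claim.

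Passing from $g$ to $\tilde g$ multiplies the normalized density by a factor in $[e^{-r},e^r]$. Since $\operatorname{Var}S=\min_c\mathbb E(S-c)^2$, the second claim follows. □

## 3. Characterization of convexity

Define a continuous linear functional on $X$ by

$$\ell(\psi)=\int_Q\alpha\,(\psi_t-\nu\psi_{xx}+z\psi_x).$$

**Assumption 1.** *We have $\alpha_\Omega=0$, and $\ell(\psi)\ge0$ for all non-negative $\psi\in X_0$.*

The inequality is the weak form of $-\alpha_t-(\nu\alpha_x+z\alpha)_x\ge0$, including the corresponding inequality for the boundary flux. It does not involve $y_0$, $f$, $b$, $\beta_Q$ or the bounds.

**Theorem 3.1.** *The following statements are equivalent.*

(i) *Assumption 1 holds.*

(ii) *$\Phi$ is convex on $L^2(Q)\times L^2(\Omega)$.*

(iii) *$\Phi(\cdot,y_0)$ is convex on $L^2(Q)$ for some $y_0$.*

(iv) *For some $y_0$, problem (P) with $b=1$ and $U_{\mathsf{ad}}=L^2(Q)$ has exactly one global solution for every $f\in L^2(Q)$ and every constant $\beta_Q>0$.*

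*Proof.* **(i) implies (ii).** By (2.2) we have $\ell(h)=\int_Q\alpha(G-\frac12y^2+zy)$. Therefore

$$\frac12\int_Q\alpha(y-z)^2=\int_Q\alpha\Big(G+\frac{z^2}2\Big)-\ell(h). \tag{3.1}$$

The integral on the right is affine in $g$. In the notation of (2.4) we obtain

$$\Phi''(g,y_0)(v,w_0)^2=\ell(\psi)+\int_\Omega\alpha_\Omega\big(k_x(T)^2-(y(T)-z_\Omega)\psi_x(T)\big). \tag{3.2}$$

Since $\psi\in X_0$ is non-negative, (i) makes this expression non-negative.

Clearly (ii) implies (iii), and (iii) implies (iv).

**(iv) implies (iii).** Fix $\beta>0$ and let $E(g)=\Phi(g,y_0)+\frac\beta2\|g\|_2^2$. By (iv) with $f=p/\beta$, the function $E-(p,\cdot)$ has a unique minimizer $P(p)$ for every $p\in L^2(Q)$. Coercivity, weak lower semicontinuity and uniqueness show that $p_n\to p$ implies $P(p_n)\rightharpoonup P(p)$. Also $P(p)\in\partial E^*(p)$, where $E^*$ is the convex conjugate.

The biconjugate satisfies $0\le E^{**}\le E$, so it is continuous. Given $g$, we may thus choose $p\in\partial E^{**}(g)$, and then $g\in\partial E^*(p)$. Monotonicity of $\partial E^*$ gives $(P(p+sv)-g,v)\ge0$ for all $v$ and all $s>0$. Letting $s\to0$, we find $P(p)=g$. Hence $E(g)=(p,g)-E^*(p)=E^{**}(g)$. So $E$ is convex, and (iii) follows as $\beta\to0$.

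**(iii) implies (i).** We call $y$ a state if it solves (2.1) with the given $y_0$ and some $g\in L^2(Q)$.

*Step 1.* We claim that, for every state $y$,

$$\ell(\psi)\ge\int_\Omega\alpha_\Omega(y(T)-z_\Omega)\psi_x(T)\qquad\text{for all }\psi\in X_0\text{ with }L_y\psi\ge0. \tag{3.3}$$

For $w\in C_c^\infty(Q)$, take $w_0=0$ and $v=w_t-\nu w_{xx}+(yw)_x\in L^2(Q)$. Then $k_x=w$, so (3.2) gives (3.3) when $L_y\psi=w^2$. Such squares are dense in the non-negative cone of $L^2(Q)$. The claim follows from Lemma 2.1 a).

*Step 2.* Let $\mathcal S$ be the set of $\psi\in X_0\cap C^2(\overline Q)$ such that $\psi_t\ge\nu\psi_{xx}$ at every point of $\overline Q$ where $\psi_x=0$. Take $\psi\in\mathcal S$, $\varepsilon>0$ and $\varphi\in C_c^\infty(\Omega)$. By compactness, $L_y(\psi+\varepsilon t)\ge0$ for $y=K\operatorname{sign}\psi_x$ with $K$ large.

We approximate this drift by states. Let $\hat y$ be the state for $g=0$, which is smooth for $t>0$. Choose uniformly bounded $p^n\in C_c^\infty(Q)$ with $p^n\to y$ almost everywhere. Choose smooth cut-offs $\eta_n(t),\zeta_n(t)\in[0,1]$ that equal one near $0$ and near $T$, respectively, and whose supports shrink to these points. Then

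$$y^n=\eta_n\hat y+p^n+\zeta_n\varphi$$

is a state with $y^n(T)=\varphi$. The sequence is bounded in $L^2(0,T;L^\infty)$ and converges to $y$ in $L^2(Q)$.

Let $\psi^n\in X_0$ solve $L_{y^n}\psi^n=L_y(\psi+\varepsilon t)$. We have $L_{y^n}(\psi^n-\psi-\varepsilon t)=(y-y^n)\psi_x\to0$ in $L^2(Q)$, and hence $\psi^n\to\psi+\varepsilon t$ in $X$. Apply (3.3) to $(y^n,\psi^n)$, then let $n\to\infty$ and $\varepsilon\to0$. This yields

$$\ell(\psi)\ge\int_\Omega\alpha_\Omega(\varphi-z_\Omega)\psi_x(T).$$

Since $\varphi$ is arbitrary, $\alpha_\Omega\psi_x(T)=0$ and $\ell(\psi)\ge0$ for all $\psi\in\mathcal S$. The function $t(K+\cos\pi x)$ lies in $\mathcal S$ for large $K$. Thus $\alpha_\Omega=0$.

*Step 3.* It remains to approximate each non-negative $\psi\in X_0$ by sums of elements of $\mathcal S$. Extend $\psi$ by zero for $t<0$, and evenly and periodically in $x$. Delay it slightly in time, mollify with an even kernel and add $\varepsilon t$. We may therefore assume that $\psi=t\chi$, where $\chi\in C^2(\overline Q)$ is strictly positive and $\chi_x=0$ on $\Sigma$.

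Consider the partition of unity

$$\omega_j(x)=\binom Nj\sin^{2j}\frac{\pi x}2\,\cos^{2(N-j)}\frac{\pi x}2,\qquad j=0,\dots,N .$$

Let $\omega_j^\delta$ arise from $\omega_j$ by replacing each exponent equal to $2$ by $2+\delta$. Then $\omega_j^\delta\to\omega_j$ in $H^2(\Omega)$ as $\delta\downarrow0$. Each $\omega=\omega_j^\delta$ is of class $C^2$, satisfies $\omega'=0$ on $\partial\Omega$, and has $\omega'=\omega''=0$ at its zeros. Elsewhere $(\log\omega)''\le-\pi^2N/2$.

At a point where $\psi\omega>0$ and $(\psi\omega)_x=0$, we compute

$$\frac{(\psi\omega)_t-\nu(\psi\omega)_{xx}}{\psi\omega}=\frac1t+(\log\chi)_t-\nu(\log\chi)_{xx}-\nu(\log\omega)'' .$$

This is positive for $N$ large, independently of $j$ and $\delta$. Where $\psi\omega=0$, we have $(\psi\omega)_{xx}=0\le(\psi\omega)_t$. Hence $\psi\omega_j^\delta\in\mathcal S$, and $\ell(\psi)=\lim_{\delta\downarrow0}\sum_j\ell(\psi\omega_j^\delta)\ge0$. □

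**Remark 3.2.** Let $\alpha_\Omega=0$.

a) Assumption 1 holds for $z=0$ and any non-increasing $\alpha=\alpha(t)$. This includes the stabilization problem $\alpha=1$ and its discounted version.

b) For $z=z(x)$ it holds with $\alpha(x)=\exp(-\frac1\nu\int_0^xz)$. For any $z\in L^\infty(Q)$, let $\alpha$ solve $-\alpha_t-(\nu\alpha_x+z\alpha)_x=0$ with zero flux and $\alpha(T)=1$. Then $\ell(\psi)=\int_\Omega\psi(T)$ on $X_0$, so Assumption 1 holds. By reflection and the Gaussian bounds of [2], this weight lies between two positive constants, which depend on $\nu$.

c) For $\alpha=1$, Assumption 1 forces $z=0$. To see this, test with $\eta(t)(K\pm\varphi(x))$, where $0\le\eta\in C_c^\infty(0,T)$, $\varphi'\in C_c^\infty(\Omega)$ and $K$ is large.

Let $\mathcal V(y_0)$ denote the optimal value of (P), and put $a=\|\alpha\|_{L^\infty(0,T;L^1)}$.

**Corollary 3.3.** *Suppose that Assumption 1 holds.*

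a) *We have $J''(u)d^2\ge\beta\|d\|_2^2$ for all $u,d\in L^2(Q)$. The first-order conditions of (P) have exactly one solution $u^*$, and it is the global minimizer.*

b) *The value function $\mathcal V$ is convex and Fréchet differentiable on all of $L^2(\Omega)$. Its gradient has Lipschitz constant $a/(8\nu)$.*

c) *For $\alpha=1$, $z=f=0$ and $0\in U_{\mathsf{ad}}$, statement b) also holds for $T=\infty$.*

*Proof.* Part a) follows from Theorem 3.1.

For b), let $\psi\in X_0$ with $0\le\psi\le c$, and put $\eta_\varepsilon=\min(t/\varepsilon,1)$. Assumption 1 gives $\ell(\eta_\varepsilon\psi)\le c\,\ell(\eta_\varepsilon)\le ca$. Since $\psi(0)=0$, we have $\eta_\varepsilon\psi\to\psi$ in $X$, so $\ell(\psi)\le ca$. Now (3.2) and Lemma 2.3 yield

$$\Phi(g,y_0+w_0)+\Phi(g,y_0-w_0)\le2\Phi(g,y_0)+\frac a{8\nu}\|w_0\|_2^2. \tag{3.4}$$

This inequality and joint convexity are both preserved under minimization over $u$. Moreover, $\mathcal V$ is locally bounded and hence continuous. Thus $\mathcal V$ and $\frac a{16\nu}\|\cdot\|_2^2-\mathcal V$ are continuous convex functions. This is equivalent to the assertion [5, Theorem 18.15].

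For c), joint convexity and (3.4) pass to the monotone limit $T\to\infty$. The control $u=0$ shows that $\mathcal V(y_0)\le\|y_0\|_2^2/(4\pi^2\nu)$. The same argument applies. □

Strong convexity of $J$ persists for nearby targets, uniformly in $y_0$ and $f$.

**Proposition 3.4.** *Suppose that Assumption 1 holds with a target $\tilde z$ in place of $z$. Then, for all $y_0,f,u$ and $d$,*

$$J''(u)d^2\ge\Big(\beta-\frac{\|b\|_\infty^2}\nu\int_0^Tt\,\|(\alpha(z-\tilde z))(t)\|_\infty\,dt\Big)\|d\|_2^2 .$$

*If the bracket is positive, (P) has exactly one stationary point.*

*Proof.* Use (2.4) with $v=bd$ and $w_0=0$, and put $\rho(t)=\int_0^t\|v(s)\|_1ds$. Subtract $\frac12V(t,1)$ from $V$, and its time integral from $k$. This preserves (2.4) and $\psi$, and it gives $|V|\le\rho'/2$.

By Lemma 2.1 we have $|k|\le\rho/2$ and $\|k_x(t)\|_1\le\rho(t)$. Hence $\|(k^2)_x\|_1\le\rho^2$ and $\|(2kV)_x\|_1\le2\rho\rho'$ at almost every time. Since $L_y(k^2+2\nu\psi)=2kV$, Lemma 2.1 c) gives

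$$\|\psi_x(t)\|_1\le\rho(t)^2/\nu\le t\,\|b\|_\infty^2\|d\|_2^2/\nu .$$

The claim follows from (3.2) and $\ell(\psi)\ge\int_Q\alpha(z-\tilde z)\psi_x$. □

## 4. Global convergence of the SQP method

In this section Assumption 1 holds. For a control $u$ with state $y$, let $\lambda$ solve

$$-\lambda_t-\nu\lambda_{xx}-y\lambda_x=\alpha(y-z),\qquad\lambda=0\text{ on }\Sigma,\qquad\lambda(T)=0. \tag{4.1}$$

Then $\lambda$ is the gradient of $\Phi$ with respect to $g$, and

$$J'(u)d=\int_Q(\beta_Qu+b\lambda)d,\qquad J''(u)d^2=\int_Q(\alpha+\lambda_x)w^2+\beta_Qd^2 .$$

Here $w$ solves the linearized state equation with source $bd$. As in [8], we recompute state and adjoint from the current control. We bound the steps by the fixed number $\varrho=\nu/\|b\|_2$.

**Algorithm 1.**

a) *Choose any $u^0\in U_{\mathsf{ad}}$ and set $n=0$.*

b) *Compute the solution $d^n$ of the linear-quadratic problem*
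$$\min\ q_n(d)=J'(u^n)d+\tfrac12J''(u^n)d^2\quad\text{subject to}\quad u^n+d\in U_{\mathsf{ad}},\ \ \|d\|_2\le\varrho .$$

c) *Set $u^{n+1}=u^n+d^n$, increase $n$ and go to b).*

Every subproblem is strongly convex by Corollary 3.3. No line search and no information on the optimal active set is needed.

**Theorem 4.1.** *Let Assumption 1 hold and put $N=\big\lceil3\varrho^{-1}\sqrt{2J(u^0)/\beta}\,\big\rceil$. Then*

$$\|u^{N+j}-u^*\|_2\le2\varrho\,(0.55)^{2^j}\qquad\text{for all }j\ge0,$$

*and the convergence is quadratic from step $N$ on.*

*Proof.* We have $\|bd\|_1/(2\nu)\le\|d\|_2/(2\varrho)$. Lemma 2.3, (3.2) and the positivity of $\ell$ give, as quadratic forms,

$$e^{-r}J''(u)\le J''(u+d)\le e^rJ''(u),\qquad r=\|d\|_2/(2\varrho). \tag{4.2}$$

Note that $8(e^{-1/2}-\frac12)>0.85$ and $8(e^{1/2}-\frac32)<1.2$. For $\|d\|_2\le\varrho$, Taylor's formula therefore yields

$$\tfrac{0.85}2J''(u)d^2\le J(u+d)-J(u)-J'(u)d\le\tfrac{1.2}2J''(u)d^2. \tag{4.3}$$

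*Global phase.* Testing the variational inequality of the subproblem with $0$ gives $q_n(d^n)\le-\frac12J''(u^n)(d^n)^2$. For every feasible $d$, (4.3) then implies

$$J(u^{n+1})-J(u^n)\le0.8\,q_n(d^n)\le0.8\,q_n(0.85\,d)\le0.68\,\big(J(u^n+d)-J(u^n)\big).$$

Put $E_n=\varrho^{-1}\sqrt{2(J(u^n)-J(u^*))/\beta}$. Strong convexity gives $\|u^n-u^*\|_2\le\varrho E_n$. So $d=s(u^*-u^n)$ is feasible for $s=\min(1,1/E_n)$. By convexity, $E_{n+1}^2\le(1-\frac23s)E_n^2$.

Thus $E_n$ is non-increasing, and $E_{n+1}\le E_n-\frac13$ whenever $E_n\ge1$. Since $N\ge3E_0$, we have $E_n\le1$ for all $n\ge N$.

*Local phase.* Let $n\ge N$, $\delta^n=u^n-u^*$ and $r=\|\delta^n\|_2/(2\varrho)\le\frac12$. Denote by $|\cdot|_n$ and $|\cdot|_*$ the norms induced by $J''(u^n)$ and $J''(u^*)$. Test the variational inequality of the subproblem with the feasible point $-\delta^n$, and add $J'(u^*)\delta^{n+1}\ge0$. With (4.2) we find

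$$|\delta^{n+1}|_n^2\le\int_0^1\big(J''(u^n)-J''(u^n-s\delta^n)\big)(\delta^n,\delta^{n+1})\,ds\le|\delta^n|_n|\delta^{n+1}|_n\int_0^1(e^{sr}-1)\,ds .$$

The last integral is at most $0.6\,r$. Using (4.2) once more gives $|\delta^{n+1}|_*\le0.6\,e^rr|\delta^n|_*\le r|\delta^n|_*$.

Put $\varepsilon_n=|\delta^n|_*/(2\varrho\sqrt\beta)$. Then $r\le\varepsilon_n$, so $\varepsilon_{n+1}\le\varepsilon_n^2$. Finally, (4.3) at $u^*$ and $E_N\le1$ give $0.85\,|\delta^N|_*^2\le\beta\varrho^2$. Hence $\varepsilon_N<0.55$. □

**Remark 4.2.** The energy estimate $\|y(t)\|_2\le\|y_0\|_2+\int_0^t\|g(s)\|_2\,ds$ bounds $J(u^0)$ by norms of the data, independently of $\nu$. For fixed bounds on these norms, $N=O(1/\nu)$ as $\nu\to0$.

## 5. Solution of the inviscid problem

For $\nu=0$ we use the equality case of the criterion.

**Assumption 2.** *We have $\alpha_\Omega=0$, and $y_0,f,z,u_a,u_b$ are bounded. The function $A(t,x)=\int_0^x\alpha(t,\xi)\,d\xi$ is Lipschitz on $\overline Q$, satisfies $A(t,1)=a>0$ for all $t$, and solves $A_t+zA_x=0$ almost everywhere.*

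**Remark 5.1.** For $\alpha=1$ and $z=0$ we have $A=x$. More generally, let $z\in C^2(\overline Q)$ vanish on $\Sigma$. Let $A(t,x)$ be the position at time $T$ of the particle that starts at $(t,x)$ and moves with velocity $z$. Then $\alpha=A_x$ is a positive $C^1$ weight with the required properties. It measures the tracking error in the Lagrangian coordinates of the target.

For $g\in L^\infty(Q)$ define the action and the Lax–Oleinik function by

$$\mathcal A_t(\gamma;g)=S_t(\gamma;g,y_0)+\frac12\int_0^t\dot\gamma^2\,ds,\qquad\bar h(t,x)=\min_{\gamma(t)=x}\mathcal A_t(\gamma;g).$$

Paths are $H^1$ functions with values in $[0,1]$, and the minimum exists by the direct method. Real-valued paths give the same minimum, since folding them into $[0,1]$ preserves the action. We put $M=\|y_0\|_\infty+T\|g\|_\infty$. The next lemma is proved in Appendix B.

**Lemma 5.2.** *The function $\bar h$ is Lipschitz, $|\bar h_x|\le M$, and $\bar h_t+\frac12\bar h_x^2=G$ almost everywhere.*

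The inviscid state is $\bar y=\bar h_x$. It is the vanishing viscosity limit of (2.1), that is, the entropy solution; see Proposition 6.1. Let $\bar\Phi$ and $\bar J$ be the functionals obtained by replacing $y$ with $\bar y$.

For $\theta\in[0,a]$ define

$$x_\theta=\max\{x\in[0,1]:A(T,x)\le\theta\},\qquad U_\theta=P_{[u_a,u_b]}\Big(\frac{b\,(A-\theta)}{\beta_Q}\Big),\qquad g_\theta=f+bU_\theta .$$

Here $P_{[u_a,u_b]}$ is the pointwise projection. All three are explicit in the data. We consider the mutually independent problems

$$(\mathrm P_\theta)\qquad\min\ \mathcal A_T(\gamma;g_\theta)\quad\text{subject to}\quad\gamma(T)=x_\theta .$$

**Theorem 5.3.** *Let Assumption 2 hold. Each $(\mathrm P_\theta)$ has a pointwise largest solution $\gamma_\theta$, and $\gamma_\theta$ is non-decreasing in $\theta$. Put*

$$\Theta(t,x)=\big|\{\theta\in[0,a]:\gamma_\theta(t)\le x\}\big|,\qquad\bar u=P_{[u_a,u_b]}\Big(\frac{b\,(A-\Theta)}{\beta_Q}\Big). \tag{5.1}$$

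*Then $\bar u$ is the unique minimizer of $\bar J$ on $U_{\mathsf{ad}}$, and*

$$\bar J(u)\ge\bar J(\bar u)+\frac\beta2\|u-\bar u\|_2^2\qquad\text{for all }u\in U_{\mathsf{ad}}. \tag{5.2}$$

*Proof.* We omit the index $T$, and write $\wedge$ and $\vee$ for pointwise minimum and maximum. For any fixed forcing,

$$\mathcal A(\gamma\wedge\eta)+\mathcal A(\gamma\vee\eta)=\mathcal A(\gamma)+\mathcal A(\eta), \tag{5.3}$$

because $\dot\gamma=\dot\eta$ almost everywhere on $\{\gamma=\eta\}$. With $\Lambda=\|b\|_\infty^2/\beta$ we also have, whatever the sign of $b$,

$$0\le g_\theta-g_\sigma\le\Lambda(\sigma-\theta)\qquad\text{for }\theta\le\sigma. \tag{5.4}$$

*Step 1: ordering.* Let $\theta\le\sigma$, and let $\gamma$ and $\eta$ solve $(\mathrm P_\theta)$ and $(\mathrm P_\sigma)$. The paths $\gamma\wedge\eta$ and $\gamma\vee\eta$ end at $x_\theta$ and $x_\sigma$. By (5.3),

$$\mathcal A(\gamma\wedge\eta;g_\theta)+\mathcal A(\gamma\vee\eta;g_\sigma)=\mathcal A(\gamma;g_\theta)+\mathcal A(\eta;g_\sigma)+\int_0^T\!\!\int_\eta^{\gamma\vee\eta}(g_\sigma-g_\theta)\,dx\,dt .$$

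The last term is non-positive, so $\gamma\vee\eta$ solves $(\mathrm P_\sigma)$.

For $\theta=\sigma$ this shows that the solution set is closed under $\vee$. It is also compact in $C([0,T])$, so a solution maximizing $\int_0^T\gamma$ is the largest one. For $\theta<\sigma$ we then get $\gamma_\theta\vee\gamma_\sigma\le\gamma_\sigma$, which is the ordering. In particular $\gamma_\theta(t)$ is jointly measurable, and

$$\Theta(t,x)\le\theta\ \text{ if }x<\gamma_\theta(t),\qquad\Theta(t,x)\ge\theta\ \text{ if }x\ge\gamma_\theta(t). \tag{5.5}$$

*Step 2: the curves minimize one common action.* Put $\bar g=f+b\bar u$ and $\bar{\mathcal A}=\mathcal A(\cdot\,;\bar g)$. We claim that

$$\bar{\mathcal A}(\gamma)\ge\bar{\mathcal A}(\gamma_\theta)\qquad\text{whenever }\gamma(T)=x_\theta. \tag{5.6}$$

First let $\gamma\ge\gamma_\theta$. Choose $\theta=\theta_0\le\dots\le\theta_n=a$ with increments at most $\delta$. Set $\gamma_j=\gamma_{\theta_j}$ and $\gamma_{n+1}\equiv1$. We cut $\gamma$ into the slices

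$$\eta_j=(\gamma\wedge\gamma_{j+1})\vee\gamma_j,\qquad j=0,\dots,n .$$

Identity (5.3) for the pair $\gamma\wedge\gamma_{j+1}$, $\gamma_j$ reads

$$\bar{\mathcal A}(\gamma\wedge\gamma_{j+1})-\bar{\mathcal A}(\gamma\wedge\gamma_j)=\bar{\mathcal A}(\eta_j)-\bar{\mathcal A}(\gamma_j).$$

The left-hand sides sum to $\bar{\mathcal A}(\gamma)-\bar{\mathcal A}(\gamma_\theta)$.

The path $\eta_j$ ends at $x_{\theta_j}$, so it is admissible for $(\mathrm P_{\theta_j})$. Between $\gamma_j$ and $\gamma_{j+1}$ we have $|\bar g-g_{\theta_j}|\le\Lambda\delta$, by (5.4) and (5.5). The optimality of $\gamma_j$ therefore gives

$$\bar{\mathcal A}(\eta_j)-\bar{\mathcal A}(\gamma_j)\ge\int_0^T\!\!\int_{\gamma_j}^{\eta_j}(\bar g-g_{\theta_j})\,dx\,dt\ge-\Lambda\delta\int_0^T(\gamma_{j+1}-\gamma_j)\,dt .$$

The sum over $j$ is at least $-\Lambda\delta T$. Letting $\delta\to0$ proves (5.6) in this case.

For $\gamma\le\gamma_\theta$, use $\theta=\theta_0\ge\dots\ge\theta_n=0$ and $\gamma_{n+1}\equiv0$, and interchange $\wedge$ and $\vee$. For general $\gamma$, apply the two cases to $\gamma\vee\gamma_\theta$ and $\gamma\wedge\gamma_\theta$ and use (5.3).

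*Step 3: optimality.* For $\varphi\in H^1(Q)$, Assumption 2 gives

$$\int_Q\alpha(\varphi_t+z\varphi_x)=\int_Q(A_x\varphi_t-A_t\varphi_x)=\Big[\int_\Omega A_x\varphi\,dx\Big]_{t=0}^{t=T}. \tag{5.7}$$

For smooth $\varphi$ this is integration by parts, and the general case follows by density. By Lemma 5.2, identity (3.1) holds for $\bar h$ with $\nu=0$. The map $\theta\mapsto x_\theta$ carries Lebesgue measure to $A_x(T,x)\,dx$, and $\int_Q\alpha G=\int_Q(a-A)g$. Consequently

$$\bar\Phi(g,y_0)=C_0+\int_Q(a-A)g-\int_0^a\bar h(T,x_\theta)\,d\theta, \tag{5.8}$$

where $C_0=\frac12\int_Q\alpha z^2+\int_\Omega A_x(0,\cdot)h_0$.

For any $g$ we have $\bar h(T,x_\theta)\le\mathcal A(\gamma_\theta;g)$. By (5.6), equality holds for $g=\bar g$. By Fubini's theorem,

$$\int_0^a\big(\mathcal A(\gamma_\theta;g)-\mathcal A(\gamma_\theta;\bar g)\big)\,d\theta=\int_Q(a-\Theta)(g-\bar g).$$

Hence $\bar\Phi(g,y_0)-\bar\Phi(\bar g,y_0)\ge\int_Q(\Theta-A)(g-\bar g)$. For $g=f+bu$ we obtain

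$$\bar J(u)-\bar J(\bar u)\ge\int_Q\big(b(\Theta-A)+\beta_Q\bar u\big)(u-\bar u)+\frac\beta2\|u-\bar u\|_2^2 .$$

The integrand is non-negative by (5.1), and (5.2) follows. □

## 6. The vanishing viscosity limit

We first compare the primitives. The forcing is only bounded, so $G$ need not be semiconcave.

**Proposition 6.1.** *Let $g$ and $y_0$ be bounded, and let $0<\nu\le1$. Then*

$$-\nu\big(2M+\log(1/\nu)\big)\le h-\bar h\le(M+T/2)\,\nu^{2/3}\quad\text{in }\overline Q .$$

*Moreover, $|y|\le M$, and $y\to\bar y$ in $L^2(Q)$ as $\nu\to0$.*

*Proof.* Translating the paths in (2.3) shows that $|y|\le M$.

For the upper bound we use the Boué–Dupuis formula [6]. It implies that, for a bounded Borel functional $F$ and a progressively measurable, square integrable process $c$,

$$-2\nu\log\mathbb E\,e^{-F(\sqrt{2\nu}B)/(2\nu)}\le\mathbb E\Big[F\Big(\sqrt{2\nu}B+\int_0^\cdot c\,ds\Big)+\frac12\int_0^tc^2\,ds\Big].$$

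Let $\gamma$ realize $\bar h(t,x)$. Put $\omega=\nu^{-1/3}$, and let $dZ=-\omega Z\,ds+\sqrt{2\nu}\,dB$ with $Z_0=0$. Then $\mathbb EZ_s=0$ and $\mathbb EZ_s^2\le\nu/\omega$. The choice $c_s=-\dot\gamma(t-s)-\omega Z_s$ turns the path in (2.3) into $\gamma(s)+Z_{t-s}$. Thus

$$h(t,x)\le\bar h(t,x)+M\sqrt{\nu/\omega}+T\omega\nu/2,$$

which is the upper bound.

For the lower bound we use a weighted energy estimate of Agmon type. The function $D=\bar h-h\in H^1(Q)$ is bounded, vanishes at $t=0$, and satisfies $D_t=\frac12y^2-\frac12\bar y^2-\nu y_x$. Integration by parts gives

$$\frac d{dt}\int_\Omega\nu e^{D/\nu}=-\frac12\int_\Omega e^{D/\nu}(y-\bar y)^2\le0 .$$

So $\int_\Omega e^{D(t)/\nu}\le1$. Restrict this integral to an interval of length $\nu$ containing $x$, and use $|D_x|\le2M$. This gives $\nu\exp(D(t,x)/\nu-2M)\le1$, as required.

Finally, $y\to\bar y$ and $\frac12y^2=G-h_t+\nu h_{xx}\to\frac12\bar y^2$ in distributions. Since $|y|\le M$, the convergence of $y$ is strong in $L^2(Q)$. □

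**Theorem 6.2.** *Let Assumption 2 hold, and suppose that the total variation of $\alpha(t,\cdot)$ is integrable over $(0,T)$. There is a constant $C$ such that, for $0<\nu\le1$, every global solution $u_\nu$ of (P) satisfies*

$$\|u_\nu-\bar u\|_2\le C\nu^{1/3},\qquad|J(u_\nu)-\bar J(\bar u)|\le C\nu^{2/3}.$$

*Proof.* By (3.1), (5.7) and (5.8),

$$J(u)-\bar J(u)=\int_0^a(\bar h-h)(T,x_\theta)\,d\theta+\nu\int_Q\alpha y_x .$$

The constant $M$ is bounded uniformly on $U_{\mathsf{ad}}$. The last term is $O(\nu)$, because $|y|\le M$ and $y=0$ on $\Sigma$. Proposition 6.1 now gives $\sup_{U_{\mathsf{ad}}}|J-\bar J|\le C\nu^{2/3}$, which proves the second estimate. Since $J(u_\nu)\le J(\bar u)$, inequality (5.2) yields

$$\frac\beta2\|u_\nu-\bar u\|_2^2\le\bar J(u_\nu)-\bar J(\bar u)\le2C\nu^{2/3}.\qquad\square$$

The viscous problems in Theorem 6.2 need not satisfy Assumption 1.

## 7. Examples

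In both examples $\alpha=b=1$, $z=0$, $\alpha_\Omega=0$ and $\beta_Q=\beta$ is constant. Thus $A=x$, $a=1$ and $x_\theta=\theta$.

**Example 1 (optimal feedback with shocks).** Let $f=0$, $u_a\le-1/\beta$ and $u_b\ge1/\beta$. Put

$$\tau(t)=\sqrt\beta\,\tanh\frac{T-t}{\sqrt\beta}.$$

Let $\Pi$ be the projection in $L^2(\Omega)$ onto the non-decreasing functions with values in $[0,1]$. It is given by the classical formula $\Pi(F')=P_{[0,1]}\hat F'$, where $\hat F$ is the convex envelope of $F$; see [4].

**Proposition 7.1.** *For every $y_0\in L^\infty(\Omega)$, the optimal inviscid control and state in Example 1 satisfy*

$$\bar u(t,\cdot)=\frac1\beta\Big(x-\Pi\big(x+\tau(t)\,\bar y(t,\cdot)\big)\Big). \tag{7.1}$$

*The optimal value is $\frac12\int_0^{\tau(0)}\|y^{\rm free}(t)\|_2^2\,dt$, where $y^{\rm free}$ is the uncontrolled entropy solution.*

*Proof.* Here $g_\theta=(x-\theta)/\beta$ and $\bar u=(x-\Theta)/\beta$. Let $\bar h$ and $\bar G$ belong to the forcing $\bar u$, and fix $t<T$. By (5.6), the restriction of $\gamma_\theta$ to $[t,T]$ minimizes

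$$\bar h(t,\gamma(t))+\int_t^T\tfrac12\dot\gamma^2+\bar G(s,\gamma)\,ds\qquad\text{subject to }\gamma(T)=\theta .$$

By (5.5), the function $(x-\theta)^2/(2\beta)-\bar G(s,x)$ is minimal at $x=\gamma_\theta(s)$. So $\gamma_\theta$ remains a minimizer when $\bar G$ is replaced by $(x-\theta)^2/(2\beta)$. For prescribed $\gamma(t)=p$, the new integral has minimum $(p-\theta)^2/(2\tau(t))$, attained by a monotone path.

Hence $\gamma_\theta(t)$ minimizes $F(p)-\theta p$ over $[0,1]$, where $F(p)=p^2/2+\tau(t)\bar h(t,p)$. In other words, $\theta$ is a subgradient of $\hat F$ at $\gamma_\theta(t)$. It follows that $\Theta(t,\cdot)=P_{[0,1]}\hat F'$ almost everywhere, which is (7.1).

For the value, (5.8) and (5.6) give

$$\bar J(\bar u)=\int_\Omega h_0-\int_0^1\Big(h_0(\gamma_\theta(0))+\frac12\int_0^T\dot\gamma_\theta^2\,dt\Big)d\theta-\frac1{2\beta}\int_Q(\Theta-x)^2 .$$

At each time, $\int_0^1(\Theta-x)^2dx=\int_0^1(\gamma_\theta-\theta)^2d\theta$. Indeed, both equal the integral of $2|x-\theta|$ over the region between the diagonal and the graph of $\Theta$. Therefore

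$$\bar J(\bar u)=\int_\Omega h_0-\int_0^1\min_{p\in[0,1]}\Big(h_0(p)+\frac{(p-\theta)^2}{2\tau(0)}\Big)d\theta .$$

The minimum is the uncontrolled Lax–Oleinik function at $(\tau(0),\theta)$. Integrating the equation of Lemma 5.2 with $G=0$ completes the proof. □

When $x+\tau\bar y$ is non-decreasing with values in $[0,1]$, formula (7.1) is the linear feedback $-\tau\bar y/\beta$. The projection supplies the correction for steep gradients, shocks and the boundary. For the step $y_0=\chi_{(0,1/2)}$ and $\tau=\tau(0)\le1$, we have $\|y^{\rm free}(t)\|_2^2=\frac12-\frac t6$ on $[0,\tau]$. The optimal value is then $\tau/4-\tau^2/24$.

**Example 2 (sharpness of the rate).** Let $T=2$, $y_0=0$, $\beta=1$, $u_b=-u_a=1$ and $f=2\operatorname{sign}(x-\frac12)$.

**Proposition 7.2.** *In Example 2 we have $\|u_\nu-\bar u\|_2\ge\nu^{1/3}/13$ for all $0<\nu\le1$.*

*Proof.* *The inviscid control.* The function $g_\theta=f+x-\theta$ is at least $1$ for $x>\frac12$ and at most $-1$ for $x<\frac12$. Let $\frac12<\theta<1$. Truncation shows that $\frac12\le\gamma_\theta\le\theta$. If $\gamma_\theta$ equals $\frac12$ at some time, minimality forces it to equal $\frac12$ at all earlier times.

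Let $t_1$ be the last such time, or $t_1=0$ if there is none. On $(t_1,2)$ we have $\ddot\gamma_\theta=g_\theta\ge1$. Also $\dot\gamma_\theta(t_1+)\ge0$, either because $\gamma_\theta\ge\frac12$ or by the natural boundary condition. Hence $(2-t_1)^2/2\le\frac12$, so $t_1\ge1$. The case $\theta<\frac12$ is symmetric. Thus $\bar u=x-\Theta$, and $\Theta(t,\cdot)=\chi_{[1/2,1]}$ for $t\le1$.

*The viscous adjoint.* First take any forcing $g\in C_c^\infty(Q)$ with $|g|\le3$. The state $y$ and the solution $\lambda$ of (4.1) extend to smooth, odd, 2-periodic functions. The function $m=1+\lambda_x$ solves

$$-m_t-\nu m_{xx}-(ym)_x=0,\qquad m(2)=1 .$$

Therefore $m>0$, $\int_\Omega m=1$ and $|\lambda|\le1$. Direct computation gives

$$\frac d{dt}\int_\Omega my_x=\int_\Omega m(g_x-y_x^2),\qquad\frac d{dt}\int_\Omega m\log m=\nu\int_\Omega\frac{m_x^2}m-\int_\Omega my_x .$$

Put $R=\int_Qmy_x^2$ and $I=\int_Qm_x^2/m$. The integral $\int_\Omega my_x$ vanishes at $t=0$ and at $t=2$. The entropy is non-negative and vanishes at $t=2$. By the Cauchy–Schwarz inequality,

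$$R=-\int_Qm_xg\le3\sqrt{2I},\qquad\nu I\le\int_Qmy_x\le\sqrt{2R}.$$

Hence $I^3\le72\nu^{-4}$. For $K(t)=\|m(t)\|_\infty\le1+\|m_x(t)\|_1$ we obtain $\int_0^2K\,dt\le2+\sqrt{2I}\le5\nu^{-2/3}$.

A function with Lipschitz constant $K\ge1$ has squared $L^2(\Omega)$-distance at least $1/(32K)$ from $\chi_{[1/2,1]}$. Indeed, for $0<s<1/(4K)$ the absolute errors at $\frac12\pm s$ sum to at least $\frac12$. Applying this to $x+\lambda(t,\cdot)$ gives

$$\|x+\lambda-\Theta\|_2^2\ge\int_0^1\frac{dt}{32K(t)}\ge\frac{\nu^{2/3}}{160}.$$

The gradient $\lambda$ of $\Phi$ depends continuously on $g$ in $L^2(Q)$. So this estimate and $|\lambda|\le1$ hold for all measurable $g$ with $|g|\le3$. For $g=f+u_\nu$, the optimality condition gives $u_\nu=P_{[-1,1]}(-\lambda)=-\lambda$. Hence $\bar u-u_\nu=x+\lambda-\Theta$, and the claim follows. □

## Appendix A. Proofs of Lemma 2.1 and Proposition 2.2

*Proof of Lemma 2.1.* Testing $L_y\psi=R$ with $\psi-\psi_{xx}$ gives

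$$\frac d{dt}\|\psi\|_{H^1}^2+\nu\|\psi_{xx}\|_2^2\le C\big(1+\|y(t)\|_\infty^2\big)\|\psi\|_{H^1}^2+C\|R(t)\|_2^2 .$$

Gronwall's inequality and Galerkin approximation by cosines prove a). Testing with the negative part of $\psi$ proves b) in the same way.

For c), the function $w=\psi_x\in W(0,T)$ solves $w_t-\nu w_{xx}+(yw)_x=R_x$. Test with $j'(w)$, where $j(w)=\sqrt{w^2+\varepsilon^2}$. Since $w^2j''(w)\le\varepsilon$, Young's inequality gives

$$\frac d{dt}\int_\Omega j(w)\le\|R_x(t)\|_1+\frac\varepsilon{4\nu}\|y(t)\|_2^2 .$$

Integrate in time and let $\varepsilon\to0$. □

*Proof of Proposition 2.2.* We use the Cole–Hopf transformation [14]. Since $G\in L^2(0,T;C(\overline\Omega))$, the same energy argument gives a solution $\phi\in X$ of

$$\phi_t-\nu\phi_{xx}=-\frac{G\phi}{2\nu},\qquad\phi(0)=e^{-h_0/(2\nu)} .$$

It depends continuously on $(G,h_0)$. For smooth periodic data, $\phi$ is the expectation in (2.3) by the Feynman–Kac formula [15]. The general case follows by approximation. In particular, $\phi$ is bounded away from zero.

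As $\phi_x^2\in L^2(Q)$, the function $h=-2\nu\log\phi$ lies in $X$ and solves (2.2). Its derivative $h_x\in W(0,T)$ solves (2.1). If $\tilde h$ is a second solution, then $L_{(h_x+\tilde h_x)/2}(h-\tilde h)=0$, so $\tilde h=h$.

Finally, $h\mapsto(h_t-\nu h_{xx}+\frac12h_x^2,\,h(0))$ is a continuous quadratic map from $X$ to $L^2(Q)\times H^1(\Omega)$. Its derivative is invertible by Lemma 2.1 a). The inverse function theorem [17] gives the smooth dependence. □

## Appendix B. Proof of Lemma 5.2

Translating real-valued paths shows that $\bar h(t,\cdot)$ has Lipschitz constant $M$. For $0<s\le t$, dynamic programming gives

$$\bar h(t,x)=\min_{\gamma(t)=x}\Big(\bar h(t-s,\gamma(t-s))+\int_{t-s}^t\tfrac12\dot\gamma^2+G(\sigma,\gamma)\,d\sigma\Big).$$

Comparison with the constant path shows that a minimizer satisfies

$$\frac12\int_{t-s}^t\dot\gamma^2\,d\sigma\le M|x-\gamma(t-s)|+2s\|G\|_\infty .$$

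Hence $\int_{t-s}^t\dot\gamma^2\le Cs$ and $|\gamma-x|\le Cs$ on $[t-s,t]$, with a constant $C\ge M$. In particular, $\bar h$ is Lipschitz in $t$.

Let $t$ be a Lebesgue point of $G:(0,T)\to C(\overline\Omega)$. Straight lines minimize the kinetic term, so

$$\bar h(t,x)=\min_{|q|\le C}\Big(\bar h(t-s,x-sq)+\frac s2q^2\Big)+sG(t,x)+o(s).$$

At a point of differentiability of $\bar h$, divide by $s$ and let $s\to0$. This gives $\bar h_t+\frac12\bar h_x^2=G$. □
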